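# Dimension-Free Post-Selection Inference for Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study confidence regions after variables have been selected by an unknown, possibly interactive protocol that runs on $K\ge2$ machines and communicates $b$ nats per machine. Known corrections that ignore the form of the selection rule pay for the number $p$ of candidate variables. We show that $b$ can replace $p$. For Gaussian local statistics, we construct finite-sample regions whose critical values depend on $b$, the model size and the observed disagreement between machines, but not on $p$. No holdout, added noise or rerun is needed. We also find the largest possible selection effect on the pooled estimator, with its exact leading constant for every $K$. For one selected variable it is $\sqrt{2(1-1/K)\log b}+\sqrt{2\log(p/b)/K}$ until $b$ reaches $p^{1-1/K}$, where it meets the Bonferroni value $\sqrt{2\log p}$. Our intervals have minimax length to first order among all procedures. The regions remain asymptotically valid for high-dimensional quantile regression with heavy-tailed errors.

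## 1 Introduction

Inference after variable selection follows two main routes. Conditional methods derive the law of an estimator given the selection event, and therefore need a description of that event [14]. Simultaneous methods protect against every selection rule [1,6], and false coverage rate adjustments do the same for average coverage [5]. Their price is a critical value of order $\sqrt{\log p}$ for one variable and $\sqrt{d\log(p/d)}$ for a model of size $d$. Information-theoretic bounds [2,17] do not remove this price, since one selected index can carry $\log p$ nats. Locally simultaneous inference reduces it by using knowledge of the selection rule [24].

For quantile regression, Wang et al. [21] developed conditional inference with added randomization. For distributed data, Liu and Panigrahi [15] treated generalized linear models, and Yuan et al. [23] extended their approach to quantile regression through the surrogate responses of Chen et al. [10]. Both distributed methods are built around the local Lasso and keep the data of a central machine out of the selection. The method of [23] communicates little, and this is presented as a computational advantage. We show that low communication also limits selection bias, whatever the selection rule is.

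Communication constraints have been studied from two other directions. Barnes et al. [3] obtained generalization bounds that improve with the number of machines, for model averaging under Bregman or Lipschitz losses. Shamir [19] and Braverman et al. [9] bounded the communication needed to detect a coordinate whose mean is shifted on every machine. The first part of our main theorem is in the spirit of their direct-sum arguments. A Gaussian mean shift, however, can be found by a single machine once $p$ is large, so it cannot give a bound that is free of $p$. We instead compare with laws that preserve the marginal distribution of every machine and change only the dependence between machines. Such laws appear in the reverse hypercontractivity argument of Mossel et al. [16] and in the two-party problem of Hadar et al. [12]. We apply them on a random set of variables.

This paper makes three contributions. First, we prove finite-sample coverage inequalities that hold for every protocol and do not involve $p$. For coefficientwise inference, the number of hypotheses is replaced by a multiple of $d+b$. For inference on a whole model, $d\log(p/d)$ is replaced by about $d\log(b/d)$. Two machines are enough. Second, we show that the resulting regions are valid for the surrogate-response estimators of quantile regression, without moment conditions on the errors. Finally, we determine the exact post-selection constant of the pooled estimator as a function of $(p,d,K,b)$, and prove a matching minimax bound for intervals. The exponent $1-1/K$ in that constant also governs multiparty set disjointness under product distributions [11].

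Section 2 describes the setup and gives the main inequality. Section 3 treats quantile regression. Section 4 establishes optimality, and Section 5 concludes. All proofs are in the Appendix.

## 2 Distributed Selection and Inference Setup

Logarithms are natural, $[p]=\{1,\ldots,p\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\boldsymbol P_V$ for the orthogonal projection onto a subspace $V$, and $\Lambda_{\min},\Lambda_{\max}$ for extreme eigenvalues. Throughout, $K\ge2$ and $\gamma=1-1/K$.

Machines $1,\ldots,K$ hold independent datasets. The server holds no data; a central site with data is counted as a machine. In a *protocol*, the machines take turns to write messages on a common board. A message may depend on the writer's data, its private randomness, public randomness and all earlier messages. The list of messages is the transcript $\Pi$.

The protocol has *budget* $b$ if, for each value of the public randomness, $\Pi$ takes at most $e^{Kb}$ values. The selected set $\widehat E\subseteq[p]$ is any function of $\Pi$ and the public randomness with $|\widehat E|\le d$. Messages sent after $\widehat E$ has been fixed are not counted. For example, if each machine reports at most $s_0$ variables, then $b\le s_0\log(ep/s_0)$, however these are chosen and aggregated.

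**Assumption 1.** The data and private randomness of machine $k$ determine a vector $\boldsymbol\xi_k=\boldsymbol\Sigma^{1/2}\boldsymbol G_k$ with $\boldsymbol G_k\sim\mathcal N(\boldsymbol 0,\boldsymbol I_p)$. Here $\boldsymbol\Sigma$ is a correlation matrix with $\Lambda_{\max}(\boldsymbol\Sigma)/\Lambda_{\min}(\boldsymbol\Sigma)\le\kappa$.

The vector $\boldsymbol\xi_k$ represents the standardized error of a local estimator or score. The protocol may use any other feature of the data as well. For $E\subseteq[p]$, define
$$
\boldsymbol x_{k,E}=\boldsymbol\Sigma_{E,E}^{-1/2}\boldsymbol\xi_{k,E},\qquad
\boldsymbol Z_E=\frac1{\sqrt K}\sum_{k}\boldsymbol x_{k,E},\qquad
S_E^2=\frac1{K-1}\sum_k\|\boldsymbol x_{k,E}-\bar{\boldsymbol x}_E\|^2,
$$
where $\bar{\boldsymbol x}_E$ is the average over machines. Write $Z_j,S_j$ when $E=\{j\}$. The statistic $\boldsymbol Z_E$ is the standardized error of the pooled estimator. The dispersion $S_E$ depends only on differences between local estimators, so it is observable.

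The probability of a transcript is a product of the probabilities of its messages. Grouping these factors by machine and using independence gives, for fixed public randomness,
$$
\mathbb P(\Pi=\pi\mid\boldsymbol G_1,\ldots,\boldsymbol G_K)=\prod_{k}f_{k,\pi}(\boldsymbol G_k),\qquad 0\le f_{k,\pi}\le1. \tag{1}
$$
This is the only structural property of protocols that we use.

Fix $\theta\in(0,1)$. For a subspace $V$, let $\mathbb P_V$ be the joint law of
$$
\boldsymbol G_k=\sqrt\theta\,\boldsymbol P_V\boldsymbol g+(\boldsymbol I-\theta\boldsymbol P_V)^{1/2}\boldsymbol\zeta_k,\qquad k\in[K],
$$
where $\boldsymbol g,\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_K$ are independent standard Gaussian vectors. No single machine can distinguish $\mathbb P_V$ from the true law $\mathbb P$. The following result limits the number of directions in which a transcript can tell them apart.

**Proposition 1.** Let $F=\prod_kf_k(\boldsymbol G_k)$, where $0\le f_k\le1$ and $\mathbb EF>0$. There is a positive semidefinite matrix $\boldsymbol\Delta$ with $\operatorname{tr}\boldsymbol\Delta\le\log(1/\mathbb EF)$ such that, for every subspace $V$,
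$$
\mathbb E_VF\ge\mathbb EF\cdot\exp\Big\{-\frac{\theta}{1-\theta}\operatorname{tr}(\boldsymbol P_V\boldsymbol\Delta)\Big\}.
$$

The proof is given in Appendix A.1.

For a tuning constant $w>0$, define the critical value
$$
r_w(S,y)=\Big\{(1+w)S^2+\frac2\gamma\Big(1+\frac1w\Big)y\Big\}^{1/2}. \tag{2}
$$
Its minimum over $w$ is $S+\sqrt{2y/\gamma}$. Let $h(u)=u$ for $u\le1$ and $h(u)=1+\log u$ for $u>1$, and put
$$
M=2(d+\kappa wb),\qquad y_\alpha=d\,h(\kappa wb/d)+\log(1/\alpha).
$$

**Theorem 1.** Under Assumption 1, the following hold for every $p$, every protocol with budget $b$, every fixed $w>0$ and every $\alpha\in(0,1)$.

(i) With probability at least $1-\alpha$,
$$
|Z_j|\le r_w\big(S_j,\log(M/\alpha)\big)\quad\text{for all }j\in\widehat E .
$$
Moreover, for any nonempty $R\subseteq\widehat E$, which may be chosen using all the data,
$$
\mathbb E\Big[\frac1{|R|}\sum_{j\in R}\mathbb I\Big\{|Z_j|>r_w\Big(S_j,\log\frac{M}{\alpha|R|}\Big)\Big\}\Big]\le\alpha .
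$$
This part needs only $\Lambda_{\max}(\boldsymbol\Sigma)\le\kappa$.

(ii) With probability at least $1-\alpha$,
$$
\|\boldsymbol Z_{\widehat E}\|\le r_w(S_{\widehat E},y_\alpha).
$$

The proof is given in Appendix A.2.

Part (i) is the analogue of the Bonferroni and Benjamini–Yekutieli corrections, with $M$ in place of $p$. Part (ii) covers all coefficients and all contrasts of the selected submodel simultaneously.

The term $S$ is what makes a dimension-free statement possible. One machine can pick the most extreme of its $p$ statistics and thereby move the pooled statistic by about $\sqrt{2\log p/K}$. In doing so, it moves $S$ by the same amount. Theorem 1 says that moving the pooled statistic *without* creating disagreement requires communication that is exponential in the square of the displacement.

## 3 Selective Inference for Distributed Quantile Regression

Each machine now holds $m$ independent observations from
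$$
Y=\boldsymbol X^\top\boldsymbol\beta^*+\varepsilon,\qquad\mathbb P(\varepsilon\le0)=\tau,
$$
where $\tau\in(0,1)$ is fixed and $\boldsymbol\beta^*$ has $s$ nonzero entries. Let $n=Km$, $D=(d+s)\log(np)$ and $\psi(u)=\tau-\mathbb I(u\le0)$.

Machine $k$ computes a pilot estimator $\tilde{\boldsymbol\beta}^{(k)}$ and an estimator $\widehat f^{(k)}$ of the error density at zero. Following [10,23], it forms the surrogate responses
$$
\widetilde Y_i=\boldsymbol X_i^\top\tilde{\boldsymbol\beta}^{(k)}+\psi\big(Y_i-\boldsymbol X_i^\top\tilde{\boldsymbol\beta}^{(k)}\big)/\widehat f^{(k)} .
$$

**Assumption 2.** The error $\varepsilon$ is independent of $\boldsymbol X$. It has a fixed, bounded, Lipschitz density $f$ with $f(0)>0$.

**Assumption 3.** We have $\boldsymbol X=\boldsymbol\Sigma^{1/2}\boldsymbol U$, where $\boldsymbol\Sigma$ is a correlation matrix with condition number at most a known constant $\kappa$. The coordinates of $\boldsymbol U$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms.

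**Assumption 4.** We have $K^2D^3\log^2n=o(m)$. Each pilot has $O(d+s)$ nonzero entries, and
$$
\max_k\|\tilde{\boldsymbol\beta}^{(k)}-\boldsymbol\beta^*\|=O_p\big((D/m)^{1/2}\big),\qquad
\max_k|\widehat f^{(k)}-f(0)|=O_p\big((D/m)^{1/4}\big).
$$

Assumption 2 allows errors with no finite moments. Assumption 4 allows $p$ to be exponential in a power of $m$. Rates of this kind for penalized pilots and kernel estimators are studied in [4,10].

For a model $E$, the target is the projection $\boldsymbol\beta_E=\boldsymbol\Sigma_{E,E}^{-1}(\boldsymbol\Sigma\boldsymbol\beta^*)_E$, padded with zeros when needed. It equals $\boldsymbol\beta^*$ if $E$ contains the true support. Let $\widehat{\boldsymbol\Sigma}^{(k)}$ be the local Gram matrix divided by $m$, and let $\widehat\sigma=\sqrt{\tau(1-\tau)}/\widehat f^{(1)}$.

> **Algorithm 1: Inference after an arbitrary protocol**
>
> 1. Run any selection protocol with budget $b$, and broadcast $E=\widehat E$.
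> 2. Machine $k$ regresses its surrogate responses on $\boldsymbol X_E$ by least squares and sends the estimator $\widehat{\boldsymbol\beta}^{(k)}_E$. Machine 1 also sends $\widehat{\boldsymbol\Sigma}^{(1)}_{E,E}$ and $\widehat\sigma$.
> 3. With $\|\boldsymbol x\|_*^2=\boldsymbol x^\top\widehat{\boldsymbol\Sigma}^{(1)}_{E,E}\boldsymbol x/\widehat\sigma^2$, the server computes
> $$\widehat{\boldsymbol\beta}_E=\frac1K\sum_k\widehat{\boldsymbol\beta}_E^{(k)},\qquad\widehat S^2=\frac m{K-1}\sum_k\|\widehat{\boldsymbol\beta}_E^{(k)}-\widehat{\boldsymbol\beta}_E\|_*^2 .$$
> 4. For a small constant $\eta>0$, it reports
> $$\mathcal C=\big\{\boldsymbol\beta:\sqrt n\,\|\widehat{\boldsymbol\beta}_E-\boldsymbol\beta\|_*\le r_w(\widehat S,y_\alpha)+\eta\big\}.$$

When $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ is known, intervals for the individual coefficients $\beta_j^*$ can be based on the local debiased estimators
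$$
\check\beta_j^{(k)}=\tilde\beta_j^{(k)}+\frac1m\sum_{i}(\boldsymbol\Omega\boldsymbol X_i)_j\big(\widetilde Y_i-\boldsymbol X_i^\top\tilde{\boldsymbol\beta}^{(k)}\big),
$$
where the sum runs over the observations on machine $k$. Let $\check\beta_j$ be their average, and let $\check S_j^2$ be their sample variance multiplied by $m/(\widehat\sigma^2\Omega_{jj})$. Define
$$
\mathcal C_j(y)=\check\beta_j\pm\widehat\sigma\sqrt{\Omega_{jj}/n}\,\big\{r_w(\check S_j,y)+\eta\big\}.
$$

**Theorem 2.** Suppose that Assumptions 2–4 hold, and fix $w,\eta>0$ and $\alpha\in(0,1)$. Consider any sequence of protocols with budgets $b$, acting on the raw data.

(i) The intervals $\mathcal C_j(\log(M/\alpha))$, $j\in\widehat E$, cover the coefficients $\beta_j^*$ simultaneously with probability at least $1-\alpha-o(1)$. For any nonempty $R\subseteq\widehat E$, the intervals $\mathcal C_j(\log\{M/(\alpha|R|)\})$, $j\in R$, have false coverage rate at most $\alpha+o(1)$.

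(ii) If $\|\boldsymbol\beta^*-\boldsymbol\beta_{\widehat E}\|=O_p((D/m)^{1/2})$, then $\mathbb P(\boldsymbol\beta_{\widehat E}\in\mathcal C)\ge1-\alpha-o(1)$.

The proof is given in Appendix A.3.

Part (i) places no condition on the quality of the selection. The condition in part (ii) holds if $\widehat E$ contains the true support, as assumed in [23]. It also holds if $\widehat E$ contains the support of one of the pilots.

Suppose, for instance, that each machine reports at most $s$ variables and the server keeps $s$ of them by any rule. Then $y_\alpha=O(s\log\log p)$, whereas simultaneous inference pays $s\log(p/s)$.

## 4 Optimality

We return to Assumption 1. Let $c^*$ be the infimum of all $t$ such that $\mathbb P(\|\boldsymbol Z_{\widehat E}\|>t)\le\alpha$ for every protocol with budget $b$ and every $\widehat E$ of size at most $d$. This is the post-selection constant of the pooled estimator. Put
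$$
\ell_p=\log(p/d),\qquad\ell_b=\min\{\log(b/d),\ \gamma\ell_p\}.
$$

**Theorem 3.** Fix $\alpha\in(0,1)$ and let $\boldsymbol\Sigma=\boldsymbol I_p$. Suppose that $b/d\to\infty$, $p/d\to\infty$, $d\ell_p\le Kb$ and $\log K\le(b/d)^{o(1)}$. Then
$$
c^*=(1+o(1))\sqrt{2d}\,\Big\{\sqrt{\gamma\,\ell_b}+\sqrt{(\ell_p-\ell_b)/K}\Big\}. \tag{3}
$$
The upper bound holds for every $\boldsymbol\Sigma$ with bounded $\kappa$.

The proof is given in Appendix A.4.

The number of machines may be fixed or growing. The condition $d\ell_p\le Kb$ says, roughly, that the network can afford to name a model. The right side of (3) equals the classical constant $\sqrt{2d\ell_p}$ exactly when $b/d\ge(p/d)^{1-1/K}$. At smaller budgets, the worst protocol lets one machine nominate candidates and lets the others choose among them.

Theorem 3 concerns regions of fixed radius around the pooled estimator. We next allow arbitrary procedures. Let machine $k$ observe $\boldsymbol W_k=\boldsymbol\mu+\boldsymbol G_k$, with $\boldsymbol\mu\in\mathbb R^p$ unknown, and let the protocol select one index $\hat\jmath$. An interval rule $I(\boldsymbol W,j)$ may use the entire data $\boldsymbol W$ of all machines. Call it *$b$-valid* if
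$$
\mathbb P\{\mu_{\hat\jmath}\in I(\boldsymbol W,\hat\jmath)\}\ge1-\alpha
$$
for every $\boldsymbol\mu$ and every protocol with budget $b$.

**Theorem 4.** Fix $\alpha<1/2$ and $\eta\in(0,1)$. Suppose that $b\to\infty$, $p\ge b^2$ and $\log K\le b^{o(1)}$. For every $b$-valid rule, there are $\boldsymbol\mu$ and a fixed index $j$ such that
$$
\mathbb P\Big\{|I(\boldsymbol W,j)|\ge2(1-\eta)\sqrt{\frac{2\log b}{K-1}}\Big\}\ge1-2\alpha-o(1).
$$

The proof is given in Appendix A.5.

By Theorem 1(i) with $d=\kappa=1$, the rule $\bar W_j\pm r_w(S_j,\log(M/\alpha))/\sqrt K$ is $b$-valid. Take $w\to\infty$ with $w=o(\log b)$. For every $\boldsymbol\mu$ and every fixed $j$ we have $S_j=O_p(1)$, so its length is
$$
(1+o_p(1))\,2\sqrt{2\log b/(K-1)} .
$$
It therefore attains the bound of Theorem 4, including the constant. To first order, protection against all protocols costs one machine and a Bonferroni correction for $b$ hypotheses.

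## 5 Discussion

When data are distributed, the multiplicity of a selection procedure is governed by what the machines tell each other. A bound on the length of the transcript is enough to obtain valid regions, and their critical values do not involve the number of candidate variables.

The results have three limitations. Coverage is averaged over the selection, as in simultaneous inference, and is not conditional on each selected model as in [15,23]. The finite-sample and optimality statements are for Gaussian local statistics, while the result for quantile regression is asymptotic. Finally, the lower-order terms in (2) are conservative, so the gain in part (i) of Theorem 1 is realized only when $p$ is much larger than $d+b$. Sharper finite-sample constants, and machines with different populations, are natural subjects for further work.

## Appendix

### A.1 Proof of Proposition 1

Let $\mathcal N$ be the standard Gaussian measure, and let $\nu_k$ have density $f_k/\mathbb Ef_k$ with respect to $\mathcal N$. Since $f_k\le1$, we have $\mathrm{KL}(\nu_k\|\mathcal N)\le\log(1/\mathbb Ef_k)$. By Talagrand's transportation inequality [20], there is a coupling of $\boldsymbol A_k\sim\nu_k$ and $\boldsymbol B_k\sim\mathcal N$ with
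$$
\mathbb E\|\boldsymbol A_k-\boldsymbol B_k\|^2\le2\,\mathrm{KL}(\nu_k\|\mathcal N).
$$
Put $\boldsymbol\Delta_k=\frac12\mathbb E(\boldsymbol A_k-\boldsymbol B_k)(\boldsymbol A_k-\boldsymbol B_k)^\top$ and $\boldsymbol\Delta=\sum_k\boldsymbol\Delta_k$. Since $\mathbb EF=\prod_k\mathbb Ef_k$, the trace bound follows.

Let $T$ be the Markov kernel $\boldsymbol g\mapsto\mathcal N(\sqrt\theta\boldsymbol P_V\boldsymbol g,\boldsymbol I-\theta\boldsymbol P_V)$. It is reversible with respect to $\mathcal N$, so $\nu_kT$ has density $Tf_k/\mathbb Ef_k$. Joint convexity of relative entropy gives the following standard estimate (compare [7]):
$$
\begin{aligned}
-\int\log\frac{Tf_k}{\mathbb Ef_k}\,d\mathcal N
&=\mathrm{KL}(\mathcal NT\|\nu_kT)
\le\mathbb E\,\mathrm{KL}\big(T(\boldsymbol B_k,\cdot)\,\|\,T(\boldsymbol A_k,\cdot)\big)\\
&=\frac{\theta}{2(1-\theta)}\mathbb E\|\boldsymbol P_V(\boldsymbol A_k-\boldsymbol B_k)\|^2
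=\frac\theta{1-\theta}\operatorname{tr}(\boldsymbol P_V\boldsymbol\Delta_k).
\end{aligned}
$$
Under $\mathbb P_V$, the machines are independent given $\boldsymbol g$. By Jensen's inequality,
$$
\log\mathbb E_VF=\log\int\prod_kTf_k\,d\mathcal N\ge\sum_k\int\log Tf_k\,d\mathcal N .
$$
Combining the two displays proves the claim. ∎

### A.2 Proof of Theorem 1

Condition on the public randomness. Take $\theta=w/(K+w)$, so that $\theta/(1-\theta)=w/K$. Put $\boldsymbol v_j=\boldsymbol\Sigma^{1/2}\boldsymbol e_j$. These are unit vectors with $\sum_j\boldsymbol v_j\boldsymbol v_j^\top=\boldsymbol\Sigma$.

Let $V_E=\operatorname{span}\{\boldsymbol v_j:j\in E\}$, and abbreviate $\mathbb P_{V_E}$ and $\boldsymbol P_{V_E}$ to $\mathbb P_E$ and $\boldsymbol P_E$. The vector $\boldsymbol x_{k,E}$ lists the coordinates of $\boldsymbol P_E\boldsymbol G_k$ in an orthonormal basis of $V_E$.

Write $F_\pi$ for the product in (1), and put $\mathbb P_E(\pi)=\mathbb E_EF_\pi$. Since $\mathbb P_E\ll\mathbb P$, we have $\sum_\pi\mathbb P_E(\pi)=1$.

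*Step 1: the likelihood ratio.* Let $L_E=d\mathbb P_E/d\mathbb P$. Under $\mathbb P_E$, each coordinate in $V_E$ has covariance $(1-\theta)\boldsymbol I_K+\theta\boldsymbol 1\boldsymbol 1^\top$ across machines. This matrix has eigenvalue $1+(K-1)\theta$ along $\boldsymbol 1$ and eigenvalue $1-\theta$ on the complement. Its determinant is at most one, because its diagonal entries equal one. Hence
$$
\begin{aligned}
\log L_E&\ge\frac12\Big\{\frac{(K-1)\theta}{1+(K-1)\theta}\|\boldsymbol Z_E\|^2-\frac\theta{1-\theta}(K-1)S_E^2\Big\}\\
&=\frac\gamma2\Big\{\frac w{1+w}\|\boldsymbol Z_E\|^2-wS_E^2\Big\}.
\end{aligned}
$$
Consequently,
$$
\|\boldsymbol Z_E\|>r_w(S_E,y)\quad\text{implies}\quad L_E>e^y. \tag{4}
$$

*Step 2: part (i).* Put $q_j=\mathbb E[L_{\{j\}}\mid\Pi]$, which equals $\mathbb P_{\{j\}}(\pi)/\mathbb P(\pi)$ when $\Pi=\pi$. Apply Proposition 1 to $F_\pi$, with matrix $\boldsymbol\Delta_\pi$, and sum over $j$. On $\{\Pi=\pi\}$,
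$$
-\sum_j\log q_j\le\frac wK\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Delta_\pi)\le\frac{\kappa w}K\log\frac1{\mathbb P(\pi)} .
$$
The entropy of $\Pi$ is at most $Kb$, and $\mathbb Eq_j=1$. Therefore
$$
\sum_j\mathbb E(q_j-1-\log q_j)\le\kappa wb .
$$
The function $q-1-\log q$ is nonnegative. Evaluating it at $q/2$ gives $q\le2(q-1-\log q)+2\log2$. As $\widehat E$ is a function of $\Pi$,
$$
\mathbb E\sum_{j\in\widehat E}L_{\{j\}}=\mathbb E\sum_{j\in\widehat E}q_j\le2\kappa wb+2d\log2\le M. \tag{5}
$$
The simultaneous statement follows from (4), (5) and Markov's inequality. For the false coverage rate we argue as in [22]. By (4), the indicator for $j$, divided by $|R|$, is at most $\alpha L_{\{j\}}/M$. Summing over $j\in R\subseteq\widehat E$ and using (5) gives the bound $\alpha$.

*Step 3: part (ii).* Fix $\rho\in(0,1]$. Let $J\subseteq[p]$ contain each index independently with probability $\rho$, and put $\mathbb P^*(\pi)=\mathbb E_J\mathbb P_J(\pi)$. Fix a transcript $\pi$, and let $E$ be its selected set. Restricting to the event $J\supseteq E$ gives
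$$
\mathbb P^*(\pi)\ge\rho^d\,\mathbb E_J\mathbb P_{J\cup E}(\pi). \tag{6}
$$

Write $V_{J\cup E}=V_E\oplus H_J$, where $H_J$ is spanned by $\boldsymbol v_j'=(\boldsymbol I-\boldsymbol P_E)\boldsymbol v_j$ for $j\in J\setminus E$. The Gram matrix of these vectors is a principal submatrix of the Schur complement of $\boldsymbol\Sigma_{E,E}$ in $\boldsymbol\Sigma$. Its eigenvalues are therefore at least $\Lambda_{\min}(\boldsymbol\Sigma)$. It follows that
$$
\boldsymbol P_{H_J}\preceq\frac1{\Lambda_{\min}(\boldsymbol\Sigma)}\sum_{j\in J\setminus E}\boldsymbol v_j'\boldsymbol v_j'^\top,
\qquad\text{and so}\qquad
\mathbb E_J\boldsymbol P_{H_J}\preceq\rho\kappa\boldsymbol I .
$$

Under $\mathbb P_{J\cup E}$, the components of the $\boldsymbol G_k$ in $V_E$ are independent of those in $V_E^\perp$. The former have the same law as under $\mathbb P_E$, and the latter have the same law as under $\mathbb P_{H_J}$.

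Fix the value $\boldsymbol x$ of the components in $V_E$. Then $F_\pi$ becomes a product $F_{\pi,\boldsymbol x}$ of $[0,1]$-valued functions on $V_E^\perp$. Let $a(\boldsymbol x)$ be its expectation under independent standard Gaussian vectors, and put $\lambda=\rho\kappa w/K$. If $a(\boldsymbol x)>0$, Proposition 1 in the space $V_E^\perp$ and Jensen's inequality in $J$ give
$$
\mathbb E_J\mathbb E_{H_J}F_{\pi,\boldsymbol x}\ge a(\boldsymbol x)\exp\Big\{-\frac wK\operatorname{tr}\big(\mathbb E_J\boldsymbol P_{H_J}\,\boldsymbol\Delta\big)\Big\}\ge a(\boldsymbol x)^{1+\lambda}.
$$
The resulting inequality is trivial if $a(\boldsymbol x)=0$. Average over $\boldsymbol x$ under $\mathbb P_E$. Since $\mathbb E_Ea(\boldsymbol x)=\mathbb P_E(\pi)$, Jensen's inequality and (6) yield
$$
\mathbb P^*(\pi)\ge\rho^d\,\mathbb P_E(\pi)^{1+\lambda}.
$$

Now let $\pi$ vary, and write $E_\pi$ for its selected set. There are at most $e^{Kb}$ transcripts and $\sum_\pi\mathbb P^*(\pi)=1$. By Hölder's inequality,
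$$
\mathbb EL_{\widehat E}=\sum_\pi\mathbb P_{E_\pi}(\pi)\le\big(e^{Kb\lambda}\rho^{-d}\big)^{1/(1+\lambda)}\le e^{\rho\kappa wb}\rho^{-d}.
$$
The choice $\rho=\min\{1,d/(\kappa wb)\}$ makes the right side equal to $\exp\{d\,h(\kappa wb/d)\}$. Markov's inequality and (4) complete the proof. ∎

### A.3 Proof of Theorem 2

Put $\delta=(D/m)^{1/2}$ and $\sigma=\sqrt{\tau(1-\tau)}/f(0)$. Let $P_k$ denote the average over the observations on machine $k$. Let $\mathcal A$ consist of the unit vectors with at most $C(d+s)$ nonzero entries, for a sufficiently large constant $C$, together with the normalized columns of $\boldsymbol\Omega$. All stochastic bounds below are uniform over $k\in[K]$ and $\boldsymbol a,\boldsymbol a'\in\mathcal A$.

The set $\mathcal A$ has nets, taken support by support, of log-cardinality $O(D)$. Sub-Gaussian and Bernstein bounds therefore give
$$
\boldsymbol a^\top(\widehat{\boldsymbol\Sigma}^{(k)}-\boldsymbol\Sigma)\boldsymbol a'=O_p(\delta),\qquad
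P_k\{\boldsymbol a^\top\boldsymbol X\psi(\varepsilon)\}=O_p(\delta),\qquad
\max_i|\boldsymbol a^\top\boldsymbol X_i|=O_p(\sqrt D). \tag{7}
$$

*Step 1: linearization.* Let $\boldsymbol u$ have $O(d+s)$ nonzero entries and norm $O(\delta)$. Consider
$$
\phi=\boldsymbol a^\top\boldsymbol X\{\psi(\varepsilon-\boldsymbol X^\top\boldsymbol u)-\psi(\varepsilon)\}.
$$
By Assumption 2, $\mathbb E\phi=-f(0)\boldsymbol a^\top\boldsymbol\Sigma\boldsymbol u+O(\delta^2)$.

The function $\phi$ is a signed sum of four integrals $\int_0^\infty\mathbb I(B_t)\,dt$. Here $B_t$ is the intersection of $\{\pm\boldsymbol a^\top\boldsymbol X>t\}$ with either $\{0<\varepsilon\le\boldsymbol X^\top\boldsymbol u\}$ or $\{\boldsymbol X^\top\boldsymbol u<\varepsilon\le0\}$. We have $\mathbb P(B_t)\le C\min(\delta,e^{-ct^2})$.

Each $B_t$ is an intersection of three halfspaces whose normals are sparse or belong to a fixed list of $2p$ vectors. The class of all such sets has log shatter coefficient $O(D)$ on $2m$ points. The relative Vapnik–Chervonenkis inequality [8, Theorem 5.1] gives, with probability tending to one and for all these sets,
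$$
|P_k(B_t)-\mathbb P(B_t)|\le C\big\{\delta\sqrt{\mathbb P(B_t)}+\delta^2\big\}.
$$
Integrate this over $t\le C\sqrt D$. For larger $t$ and a large enough constant, the empirical term vanishes by (7) and the population term integrates to $O(1/m)$. Since $D^3=o(m)$,
$$
P_k\phi-\mathbb E\phi=O_p\big(\delta^{3/2}\sqrt{\log n}+\delta^2\sqrt D\big)=O_p\big(\delta^{3/2}\sqrt{\log n}\big).
$$

Take $\boldsymbol u=\tilde{\boldsymbol\beta}^{(k)}-\boldsymbol\beta^*$. Using (7) and $\widehat f^{(k)}=f(0)+O_p(\delta^{1/2})$,
$$
\begin{aligned}
P_k\{\boldsymbol a^\top\boldsymbol X(\widetilde Y-\boldsymbol X^\top\boldsymbol\beta^*)\}
&=\boldsymbol a^\top\widehat{\boldsymbol\Sigma}^{(k)}\boldsymbol u+\frac{P_k\{\boldsymbol a^\top\boldsymbol X\psi(\varepsilon)\}+P_k\phi}{\widehat f^{(k)}}\\
&=\frac{P_k\{\boldsymbol a^\top\boldsymbol X\psi(\varepsilon)\}}{f(0)}+O_p\big(\delta^{3/2}\sqrt{\log n}\big).
\end{aligned}
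$$
The remainder is $o_p(n^{-1/2})$, because $\sqrt n\,\delta^{3/2}\sqrt{\log n}=(K^2D^3\log^2n/m)^{1/4}\to0$.

*Step 2: Gaussian coupling.* We use Sakhanenko's theorem [18]. If independent centered variables $T_i$ satisfy $\lambda\mathbb E|T_i|^3e^{\lambda|T_i|}\le\mathbb ET_i^2$, their sum $T$ can be coupled with a centered Gaussian variable $T'$ of the same variance so that
$$
\mathbb Ee^{c\lambda|T-T'|}\le1+\lambda\sqrt{\operatorname{Var}T},
$$
where $c>0$ is an absolute constant.

Condition on the errors of machine $k$. The coordinates of $\sum_i\boldsymbol U_i\psi(\varepsilon_i)$ are then independent, and each satisfies this condition with a constant $\lambda$. Coupling them separately gives
$$
\sum_i\boldsymbol U_i\psi(\varepsilon_i)=\sqrt{m\,P_k\psi(\varepsilon)^2}\;\boldsymbol G_k+\boldsymbol R_k .
$$
Here $\boldsymbol G_k$ is standard Gaussian and is generated from the data of machine $k$ and private randomness. The coordinates of $\boldsymbol R_k$ are conditionally independent and centered, with subexponential norms $O(\log m)$.

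Bernstein's inequality on the nets gives $\boldsymbol a^\top\boldsymbol\Sigma^{1/2}\boldsymbol R_k=O_p(D\log m)$. Also, $\boldsymbol a^\top\boldsymbol\Sigma^{1/2}\boldsymbol G_k=O_p(\sqrt D)$ and $P_k\psi(\varepsilon)^2=\tau(1-\tau)+O_p(\sqrt{\log n/m})$. With $\boldsymbol\xi_k=\boldsymbol\Sigma^{1/2}\boldsymbol G_k$, Step 1 and Assumption 4 now yield
$$
\sqrt m\,P_k\{\boldsymbol a^\top\boldsymbol X(\widetilde Y-\boldsymbol X^\top\boldsymbol\beta^*)\}=\sigma\,\boldsymbol a^\top\boldsymbol\xi_k+o_p(K^{-1/2}). \tag{8}
$$
The vectors $\boldsymbol\xi_k$ satisfy Assumption 1.

*Step 3: part (ii).* For $E=\widehat E$,
$$
\widehat{\boldsymbol\Sigma}^{(k)}_{E,E}(\widehat{\boldsymbol\beta}_E^{(k)}-\boldsymbol\beta_E)=P_k\{\boldsymbol X_E(\widetilde Y-\boldsymbol X^\top\boldsymbol\beta^*)\}+\{\widehat{\boldsymbol\Sigma}^{(k)}(\boldsymbol\beta^*-\boldsymbol\beta_E)\}_E .
$$
Since $\{\boldsymbol\Sigma(\boldsymbol\beta^*-\boldsymbol\beta_E)\}_E=\boldsymbol 0$, the last term is $O_p(\delta^2)=o_p(n^{-1/2})$ by (7). Replacing $\widehat{\boldsymbol\Sigma}^{(k)}_{E,E}$ by $\boldsymbol\Sigma_{E,E}$ on the left causes an error of the same order. Thus (8) gives
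$$
\sqrt m\,\boldsymbol\Sigma_{E,E}^{1/2}(\widehat{\boldsymbol\beta}_E^{(k)}-\boldsymbol\beta_E)/\sigma=\boldsymbol x_{k,E}+o_p(K^{-1/2}).
$$
The norm $\|\cdot\|_*$ agrees with its population version up to a factor $1+O_p(\delta^{1/2})$. By a union bound, $\|\boldsymbol Z_E\|$ and $S_E$ are $O_p(\sqrt D)$, and $\delta^{1/2}\sqrt D\to0$. Hence
$$
\sqrt n\,\|\widehat{\boldsymbol\beta}_E-\boldsymbol\beta_E\|_*=\|\boldsymbol Z_E\|+o_p(1),\qquad\widehat S=S_E+o_p(1).
$$
The function $r_w(\cdot,y)$ is $\sqrt{1+w}$-Lipschitz, so the claim follows from Theorem 1(ii).

*Step 4: part (i).* By (7),
$$
\check\beta_j^{(k)}-\beta_j^*=P_k\{(\boldsymbol\Omega\boldsymbol X)_j(\widetilde Y-\boldsymbol X^\top\boldsymbol\beta^*)\}+O_p(\delta^2).
$$
By (8), the standardized local errors equal $(\boldsymbol\Omega\boldsymbol\xi_k)_j/\sqrt{\Omega_{jj}}+o_p(K^{-1/2})$, uniformly in $j$. These Gaussian variables have a correlation matrix whose largest eigenvalue is at most $\Lambda_{\max}(\boldsymbol\Omega)/\min_j\Omega_{jj}\le\kappa$. As in Step 3, with probability tending to one, every failure to cover implies the corresponding event in Theorem 1(i). That theorem gives both claims. ∎

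### A.4 Proof of Theorem 3

Fix $\eta\in(0,1)$. The right side of (3), divided by $\sqrt d$, tends to infinity. Terms of order $\sqrt d$ are therefore negligible.

*Upper bound.* A chi-square variable with $N$ degrees of freedom exceeds $N+2\sqrt{Nx}+2x$ with probability at most $e^{-x}$ [13]. There are at most $(ep/d)^d$ models. A union bound gives $\|\boldsymbol Z_{\widehat E}\|^2\le(2+\eta)d\ell_p+C_\eta d$ with probability at least $1-\alpha$, where $C_\eta$ may also depend on $\alpha$. This settles the case $\ell_b=\gamma\ell_p$.

Now let $\ell_b=\log(b/d)<\gamma\ell_p$. The same union bound gives, with probability at least $1-\alpha/2$,
$$
\|\boldsymbol Z_{\widehat E}\|^2+(K-1)S_{\widehat E}^2=\sum_k\|\boldsymbol x_{k,\widehat E}\|^2\le Q:=(2+\eta)d\ell_p+C_\eta Kd .
$$
Combine this with Theorem 1(ii) at level $\alpha/2$ and eliminate $S_{\widehat E}$. With probability at least $1-\alpha$,
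$$
\|\boldsymbol Z_{\widehat E}\|^2\le\frac{1+w}{K+w}\Big(Q+\frac{2K}w\,y_{\alpha/2}\Big). \tag{9}
$$

Put $A=(\ell_p-\ell_b)/K$, $B=\gamma\ell_b$ and $\nu^*=\sqrt{B/A}$. The inequality $\ell_b<\gamma\ell_p$ means that $\nu^*<K-1$. Choose
$$
\nu=\min\{\nu^*,\ 1/\eta,\ (1-\eta)(K-1)\},\qquad w=\frac{K\nu}{K-1-\nu}\le\frac2{\eta^2}.
$$
As $w$ and $\kappa$ are bounded, eventually $y_{\alpha/2}\le(1+\eta)d\ell_b$. Direct computation gives $(1+w)/(K+w)=(1+\nu)/K$ and $(1+w)/w=\gamma(1+1/\nu)$. Therefore
$$
\frac{1+w}{K+w}\Big(\ell_p+\frac{K\ell_b}w\Big)=(1+\nu)A+\Big(1+\frac1\nu\Big)B\le\frac{(\sqrt A+\sqrt B)^2}{1-\eta}.
$$
The last step uses $\nu\le\nu^*$ and $1+1/\nu\le(1+1/\nu^*)/(1-\eta)$. By (9),
$$
\|\boldsymbol Z_{\widehat E}\|^2\le2d\,\frac{1+\eta}{1-\eta}(\sqrt A+\sqrt B)^2+O_\eta(d).
$$
Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Form $d$ disjoint blocks of variables, each consisting of $n_0$ groups of size $n_1=\lfloor p/(dn_0)\rfloor$. In every group, machine 1 nominates the variable with the largest $G_{1j}$.

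If $n_0>1$, the other machines report their values at the nominated variables, rounded to the nearest multiple of $K^{-1/2}$ in $[-Kn_0,Kn_0]$. In each block, the server selects the nominee with the largest reported sum. The logarithm of the number of transcripts is at most
$$
dn_0\{\ell_p+2K\log(2Kn_0)\}. \tag{10}
$$

Put $T_j=(K-1)^{-1/2}\sum_{k\ge2}G_{kj}$, so that $Z_j=G_{1j}/\sqrt K+\sqrt\gamma\,T_j$. Within a block, the largest rounding error in the $T_j$ is at most $1+\sum_{j,k}|G_{kj}|\mathbb I(|G_{kj}|>Kn_0)$. This is bounded in $L^2$.

The nominees have independent standard normal $T_j$, and the choice among groups is independent of the data of machine 1. The maximum of $N$ independent standard normal variables is $\sqrt{2\log N}+O(1)$ in $L^2$, uniformly in $N\ge1$. Thus the selected variable of each block satisfies
$$
Z_j=\sqrt{2\log n_1/K}+\sqrt{2\gamma\log n_0}+O(1)\quad\text{in }L^2 .
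$$
Consequently,
$$
\|\boldsymbol Z_{\widehat E}\|\ge\sqrt{2d}\,\big\{\sqrt{\log n_1/K}+\sqrt{\gamma\log n_0}\big\}-O_p(\sqrt d).
$$

If $\ell_p/K\le\log^2(b/d)$, take $n_0=\lfloor e^{(1-\eta)\ell_b}\rfloor$. Then (10) is $o(Kb)$ and $\log n_1\ge\ell_p-\ell_b-O(1)$. This gives (3) up to a factor $\sqrt{1-\eta}$.

Otherwise take $n_0=1$. Only machine 1 speaks, at a cost of at most $d\ell_p\le Kb$. In this case $\ell_b=o(\ell_p/K)$, so (3) is again attained. ∎

### A.5 Proof of Theorem 4

Put $v=(1-\eta)\sqrt{2\log b/(K-1)}$ and $N=\lfloor b^2\rfloor$. We construct a protocol for which the law of $(\boldsymbol G_1,\ldots,\boldsymbol G_K,\hat\jmath)$ is within $o(1)$ in total variation of the following *planted law*. The index $\hat\jmath$ is uniform on $[N]$. Given $\hat\jmath$, all entries are independent normal with variance one, with mean $v$ in coordinate $\hat\jmath$ and mean zero elsewhere.

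*An ideal selection.* Define $T_j$ as in Appendix A.4. Let $t_1=v$, $t_2=v\sqrt{K-1}$ and $z=(\log b)^{1/4}$, and put
$$
a_i(x)=\min\{1,e^{t_i(x-t_i-z)}\},\qquad c_i=e^{-t_i^2/2-t_iz},\qquad i=1,2 .
$$
With $\varphi$ the standard normal density, $a_i(x)\varphi(x)\le c_i\varphi(x-t_i)$, with equality for $x\le t_i+z$. Accepting a standard normal variable $x$ with probability $a_i(x)$ therefore succeeds with probability $c_i(1-o(1))$. The accepted variable is within $o(1)$ of $\mathcal N(t_i,1)$ in total variation. For large $b$, we have $c_1\ge c_2\ge b^{-(1-\eta)}$.

Using public uniform variables, let $j\in[N]$ pass a first test with probability $a_1(G_{1j})$ and a second with probability $a_2(T_j)$. Call $j$ *marked* if it passes both. The number $N'$ of marked indices is binomial, with mean at least $(1-o(1))b^{2\eta}$.

Choose $\hat\jmath$ uniformly among the marked indices. Compare this with the experiment that chooses $\hat\jmath$ uniformly from $[N]$ and conditions that coordinate to be marked. Relative to the unconditioned law, the two joint densities are $\mathbb I(\hat\jmath\text{ marked})/N'$ and $\mathbb I(\hat\jmath\text{ marked})/\mathbb EN'$. Their total variation distance is at most $\mathbb E|N'/\mathbb EN'-1|=o(1)$.

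Marking does not affect the components of $(G_{2j},\ldots,G_{Kj})$ orthogonal to their mean. A marked coordinate is therefore within $o(1)$ of $\mathcal N(v,1)^{\otimes K}$. So the ideal selection is within $o(1)$ of the planted law.

*Implementation.* Arrange $[N]$ in a public random order. Machine 1 announces the first $n_0=\lceil b^{1-\eta/2}\rceil$ indices that pass its test, or all of them if there are fewer. The other machines report their values at these indices, rounded to multiples of $1/(Kb^2)$ in $[-Kb,Kb]$. The server applies the second test to the rounded values. It outputs the first index that passes, or index 1 if none does.

The first marked index in the random order is a uniform marked index. It is announced with probability $1-o(1)$, since $n_0c_2\to\infty$. Rounding changes a decision with probability at most $n_0t_2/b^2+o(1)=o(1)$, since $a_2$ is $t_2$-Lipschitz. The logarithm of the number of transcripts is $O(Kn_0\log(Kb))=o(Kb)$. Thus the protocol has budget $b$ and has the required law.

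*Conclusion.* For each $\boldsymbol\mu$, applying this construction to $\boldsymbol W_k-\boldsymbol\mu$ defines a protocol under which the rule must be valid. Average over $\boldsymbol\mu\sim\mathcal N(\boldsymbol 0,\varsigma^2\boldsymbol I)$, where $\varsigma/v\to\infty$.

Under the planted law, the data have mean $\boldsymbol\mu'=\boldsymbol\mu+v\boldsymbol e_{\hat\jmath}$. The law of $(\boldsymbol\mu',\hat\jmath)$ is within $o(1)$ of the product of the prior and the uniform law.

Consider the reference experiment in which $\boldsymbol\mu'$ is drawn from the prior, the data have mean $\boldsymbol\mu'$, and $j$ is uniform and independent of both. Validity implies that, in this experiment,
$$
\mathbb P\{\mu_j'-v\in I(\boldsymbol W,j)\}\ge1-\alpha-o(1).
$$
Applying the construction to $\boldsymbol\mu-\boldsymbol W_k$ gives the same bound for $\mu_j'+v$. Hence $|I(\boldsymbol W,j)|\ge2v$ with probability at least $1-2\alpha-o(1)$. Some fixed pair $(\boldsymbol\mu',j)$ attains this average. ∎

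## References

[1] F. Bachoc, G. Blanchard, P. Neuvial. On the post selection inference constant under restricted isometry properties. Electronic Journal of Statistics, 12(2018), 3736–3757.

[2] S. Banerjee. A leakage bound for confidence sets after black-box selection. arXiv:2604.26706, 2026.

[3] L. P. Barnes, A. Dytso, H. V. Poor. Improved information theoretic generalization bounds for distributed and federated learning. arXiv:2202.02423, 2022.

[4] A. Belloni, V. Chernozhukov. $\ell_1$-Penalized quantile regression in high-dimensional sparse models. The Annals of Statistics, 39(2011), 82–130.

[5] Y. Benjamini, D. Yekutieli. False discovery rate-adjusted multiple confidence intervals for selected parameters. Journal of the American Statistical Association, 100(2005), 71–81.

[6] R. Berk, L. Brown, A. Buja, K. Zhang, L. Zhao. Valid post-selection inference. The Annals of Statistics, 41(2013), 802–837.

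[7] S. G. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. Journal de Mathématiques Pures et Appliquées, 80(2001), 669–696.

[8] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 9(2005), 323–375.

[9] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. Proceedings of STOC, 2016.

[10] X. Chen, W. Liu, X. Mao, Z. Yang. Distributed high-dimensional regression under a quantile loss function. Journal of Machine Learning Research, 21(2020), 1–43.

[11] N. Dershowitz, R. Oshman, T. Roth. The communication complexity of multiparty set disjointness under product distributions. Proceedings of STOC, 2021.

[12] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. Proceedings of STOC, 2019.

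[13] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. The Annals of Statistics, 28(2000), 1302–1338.

[14] J. D. Lee, D. L. Sun, Y. Sun, J. E. Taylor. Exact post-selection inference, with application to the lasso. The Annals of Statistics, 44(2016), 907–927.

[15] S. Liu, S. Panigrahi. Selective inference with distributed data. Journal of Machine Learning Research, 26(2025), 1–44.

[16] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel Journal of Mathematics, 154(2006), 299–336.

[17] D. Russo, J. Zou. How much does your data exploration overfit? Controlling bias via information usage. IEEE Transactions on Information Theory, 66(2020), 302–323.

[18] A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. Trudy Instituta Matematiki (Novosibirsk), 3(1984), 4–49.

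[19] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. Advances in Neural Information Processing Systems, 27, 2014.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 6(1996), 587–600.

[21] Y. Wang, S. Panigrahi, X. He. Asymptotically-exact selective inference for quantile regression. The Annals of Statistics, 53(2025), 2356–2379.

[22] Z. Xu, R. Wang, A. Ramdas. Post-selection inference for e-value based confidence intervals. Electronic Journal of Statistics, 18(2024), 2292–2338.

[23] X. Yuan, J. Teng, Y. Zhou. Distributed selective inference for quantile regression. arXiv:2608.13311, 2026.

[24] T. Zrnic, W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.
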